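\documentclass[letterpaper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Mw}{\mathsf{M}}

\title{Optimal Size of Circulant Embeddings via Exact Cyclic Dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Circulant embedding is a standard tool for simulating and estimating stationary Gaussian sequences. A Toeplitz covariance matrix is placed in the corner of a positive semidefinite circulant matrix, whose order determines the cost of the method. For a Toeplitz matrix of order $n+1$ and condition number $\kappa$, Dembo, Mallows and Shepp proved in 1989 that order $O(n^2\kappa)$ suffices. Newsam and Dietrich lowered this to $O(n^{5/4}\sqrt\kappa)$ in 1994.

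Here we show that the optimal order is $\Theta(n\sqrt\kappa)$. An embedding of order $M>2n$ exists whenever $\kappa\le\cot^2(\pi n/2M)$, and in particular for every $M\ge\frac\pi2 n\sqrt{\kappa+1}$. This holds for real and complex block Toeplitz matrices, independently of the block size, and the threshold is exact when $n$ divides $M$. Conversely, when $\kappa\to\infty$ and $\log\kappa=o(n)$, some real symmetric Toeplitz matrices have no embedding of any order below $(\frac\pi2-o(1))n\sqrt\kappa$. The existence proof moves the eigenvalues of a unitary dilation to roots of unity, and uses a degree argument to choose the dilation so that this causes no error.
\end{abstract}

\maketitle

\section{Introduction}

Circulant embedding represents a finite stretch of a stationary sequence as part of a periodic stationary sequence. The covariance matrix of the latter is diagonalized by the discrete Fourier transform, so exact samples can be drawn at the cost of one fast Fourier transform \cite{DH87,WC94,DN97}. The same device is used in covariance estimation \cite{DMS89} and in the identification of reciprocal processes \cite{CFPP11,LP13}. In each case the circulant matrix must be positive semidefinite, and this can force the period to be much longer than the data.

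How long must it be? Dembo, Mallows and Shepp \cite{DMS89} showed that a positive definite Toeplitz matrix of order $n+1$ and condition number $\kappa$ has an embedding of order $O(n^2\kappa)$. Newsam and Dietrich \cite{ND94} improved this to $O(n^{5/4}\sqrt\kappa)$, and showed that the technique of \cite{DMS89} can give nothing better. To our knowledge this is still the best general bound, and the true order has remained open. For block Toeplitz matrices, embeddings are known to exist for all sufficiently long periods \cite{CFPP11}. Finer estimates are available for particular families, such as Mat\'ern covariances, under prescribed padding rules \cite{GKNSS18,BGNS20}.

We settle the general problem. The worst-case order is $\Theta(n\sqrt\kappa)$ for all $n\ge2$ and $\kappa\ge1$, and it is asymptotic to $\frac\pi2n\sqrt\kappa$ when $\kappa\to\infty$ and $\log\kappa=o(n)$. The upper bound holds with the same constant for blocks of any size.

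Our approach comes from the work of Fong, Li and Ti\v{n}o \cite{FLT24} on Simple Cycle Reservoirs, which builds on \cite{LFT24}. They dilate a linear system to an orthogonal one, move its rotation angles to nearby roots of unity, and regard the result as part of a full-cycle permutation. They call this a cyclic dilation. A circulant embedding is a cyclic dilation of covariance data, with the added requirement that it be exact.

Exactness is the main difficulty. The classical remedy, in the spirit of \cite{DMS89,ND94}, is to move frequencies to a grid and let the smallest eigenvalue absorb the error. We do not estimate the error. We split each eigenvalue between its two neighbouring roots of unity, and prove that some dilation has the prescribed covariances \emph{after} it has been split. The proof uses the mod $2$ degree on a manifold of dilations.\footnote{Degree arguments have been used to construct quadrature formulas in other settings, for example in \cite{Bar78,BRV13}.} The required compactness follows from a single linear matrix inequality.

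We end with two examples. One shows that our threshold for $\kappa$ is attained, and the other shows that the matrix inequality also gives short embeddings for some badly conditioned data.

\section{The setup}

We start with the objects to be embedded. Throughout, $n,m\ge1$ are integers, and $A\succeq0$ (respectively $A\succ0$) means that $A$ is positive semidefinite (respectively positive definite).

\begin{definition}
\textbf{Covariance data} of dimensions $(n,m)$ are a tuple $C=(C_0,\dots,C_n)$ of complex $m\times m$ matrices with $C_0=C_0^*$. We put $C_{-k}:=C_k^*$ and define the block Toeplitz matrix
\[
T(C):=[C_{k-j}]_{j,k=0}^n .
\]
The data are \textbf{real} if all $C_k$ are real, and \textbf{scalar} if $m=1$. When $T(C)\succ0$, the \textbf{condition number} $\kappa(C)$ is the ratio of its largest to its smallest eigenvalue.
\end{definition}

The data of dimensions $(n,m)$ form a real vector space $\mathcal C$ of dimension $(2n+1)m^2$. We write $E:=(I_m,0,\dots,0)$ for the data of white noise.

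\begin{definition}
Let $M\ge n+1$. A \textbf{circulant embedding of order $M$} of $C$ is a positive semidefinite block matrix $S=[S_{k-j}]_{j,k\in\ZZ/M\ZZ}$ with $S_k=C_k$ for $0\le k\le n$.
\end{definition}

\begin{definition}
An \textbf{atomic measure} is a finite sum $\mu=\sum_l W_l\delta_{\theta_l}$, where the angles $\theta_l$ are distinct modulo $2\pi$ and the $W_l\succeq0$ are $m\times m$ matrices. Its \textbf{moments} are the data $C_k=\sum_l e^{ik\theta_l}W_l$, $0\le k\le n$. Its \textbf{total rank} is $\sum_l\operatorname{rank}W_l$.
\end{definition}

We identify an angle $\theta$ with the point $e^{i\theta}$. The following standard lemma connects embeddings with cyclic dilations. Let $P$ be the $M\times M$ full-cycle permutation given by $Pe_j=e_{j+1}$.

\begin{lemma}\label{lm.equiv}
For $C\in\mathcal C$ and $M\ge n+1$ the following are equivalent:
\begin{enumerate}
\item $C$ has a circulant embedding $S$ of order $M$;
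\item $C$ is the tuple of moments of an atomic measure on the $M$-th roots of unity;
\item $C_k=V^*(P\otimes I_m)^kV$ for $0\le k\le n$ and some $Mm\times m$ matrix $V$.
\end{enumerate}
A measure as in (2) gives an embedding whose rank is the total rank of the measure. If $C$ is real and embeddable, then $S$ and $V$ can be chosen real.
\end{lemma}

\begin{proof}
Let $\zeta=e^{2\pi i/M}$. The blocks of any block circulant matrix can be written uniquely as $S_k=\sum_{l=0}^{M-1}\zeta^{kl}W_l$. Then $S=\sum_l x_lx_l^*\otimes W_l$, where the vectors $x_l=(\zeta^{-jl})_j$ are mutually orthogonal. This proves the equivalence of (1) and (2) and the statement on ranks. Given (1), take $V=S^{1/2}(e_0\otimes I_m)$ and use that $S^{1/2}$ commutes with $P\otimes I_m$. Given (3), take $S_k=V^*(P\otimes I_m)^kV$. Finally, the entrywise real part of an embedding of real data is again an embedding.
\end{proof}

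By (2), if $C$ has an embedding of order $M$, then it has one of every order divisible by $M$. The quantity we wish to determine is the following.

\begin{definition}
For $\kappa\ge1$, the \textbf{worst-case embedding order} $\Mw(n,\kappa)$ is the supremum of the least order of a circulant embedding of $C$, over all real scalar data $C=(C_0,\dots,C_n)$ with $T(C)\succ0$ and $\kappa(C)\le\kappa$.
\end{definition}

\section{Unitary Dilations of Covariance Data}

Our first task is to find a family of unitary dilations that has exactly as many parameters as $\mathcal C$. We use unitary matrices of order $m(n+1)$ in which the eigenvalue $1$ has multiplicity $m$. For $m=1$ these correspond to the Szeg\H{o} quadrature formulas with one prescribed node; see \cite{JNT89}. Put $N:=mn$.

\begin{definition}
A \textbf{dilation triple} $(U,V,W)$ consists of an $N\times N$ unitary matrix $U$, an $N\times m$ matrix $V$, and an $m\times m$ matrix $W\succeq0$. Its measure is
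\[
\mu=W\delta_0+\sum_\theta V^*\Pi_\theta V\,\delta_\theta ,
\]
where $\Pi_\theta$ is the orthogonal projection onto $\ker(U-e^{i\theta}I)$. The triple is \textbf{nondegenerate} if
\begin{enumerate}
\item $1$ is not an eigenvalue of $U$,
\item $W\succ0$, and
\item the ranges of $V,UV,U^2V,\dots$ span $\CC^N$.
\end{enumerate}
For unitary $Q$, the triples $(U,V,W)$ and $(QUQ^*,QV,W)$ are called \textbf{equivalent}.
\end{definition}

The moments of the triple are $C_k=W+V^*U^kV$. Equivalent triples have the same measure.

\begin{lemma}\label{lm.manifold}
The measure of a degenerate triple has total rank less than $m(n+1)$. The equivalence classes of nondegenerate triples form a manifold $\mathcal X$ without boundary, of dimension $(2n+1)m^2$.
\end{lemma}

\begin{proof}
The atom at $\theta=0$ has rank at most $m$. The ranks of the other atoms add up to at most $N-\dim\ker(U-I)$. Total rank $m+N$ therefore forces (1), and then (2). It also forces each $\Pi_\theta V$ to map onto the corresponding eigenspace. This gives (3), because $\Pi_\theta$ is a polynomial in $U$.

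Conditions (1)--(3) are open, so the nondegenerate triples form a smooth manifold of dimension $N^2+2Nm+m^2$. The compact group of unitary matrices $Q$ acts smoothly on it. If $Q$ fixes a triple, then $QU^kV=U^kV$ for all $k\ge0$, so $Q=I$ by (3). By the quotient manifold theorem for free actions of compact groups \cite[Theorem 21.10]{Lee13}, $\mathcal X$ is a manifold of dimension $2Nm+m^2$.
\end{proof}

\begin{lemma}\label{lm.unique}
If two nondegenerate triples have the same moments $C$, and $T(C)\succ0$, then they are equivalent. Moreover, there is a nondegenerate triple with moments $E$.
\end{lemma}

\begin{proof}
For the first triple define, on $\CC^m\oplus\CC^N$,
\[
\hat U=\begin{bmatrix}I_m&0\\0&U\end{bmatrix},\qquad
\hat V=\begin{bmatrix}W^{1/2}\\V\end{bmatrix},\qquad
K=\begin{bmatrix}\hat V&\hat U\hat V&\cdots&\hat U^n\hat V\end{bmatrix}.
\]
We use primes for the second triple. The matrices $K$ and $K'$ are square, and $K^*K=T(C)=K'^*K'$. Hence both are invertible and $\hat Q:=K'K^{-1}$ is unitary. It satisfies $\hat Q\hat U^k\hat V=\hat U'^k\hat V'$ for $0\le k\le n$.

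Let $\mathcal G$ be the span of the ranges of $\hat U^k\hat V$ for $0\le k<n$. Then $\dim\mathcal G=N$, and $\hat Q\hat U=\hat U'\hat Q$ on $\mathcal G$. Since $K$ is invertible, the $N$ columns of the matrices $\hat U^k\hat V-\hat U^{k+1}\hat V$, $0\le k<n$, are linearly independent. So $I-\hat U$ is injective on $\mathcal G$, and counting dimensions gives
\[
(I-\hat U)\mathcal G=0\oplus\CC^N,\qquad \mathcal G+(\CC^m\oplus0)=\CC^m\oplus\CC^N .
\]
The same holds for the second triple. As $\hat Q$ maps $(I-\hat U)\mathcal G$ onto $(I-\hat U')\mathcal G'$, it has the block form $Q_0\oplus Q$. The identity $\hat Q\hat U=\hat U'\hat Q$ then holds on $\CC^m\oplus0$ as well, and hence everywhere. We obtain $U'=QUQ^*$, $V'=QV$ and $W'=C_0-V'^*V'=W$.

For the last statement, let $\omega=e^{2\pi i/(n+1)}$ and $U=\operatorname{diag}(\omega,\dots,\omega^n)\otimes I_m$. Let $V$ consist of $n$ blocks equal to $I_m/\sqrt{n+1}$, and let $W=I_m/(n+1)$. The measure of this triple is uniform on the $(n+1)$-th roots of unity. It has moments $E$ and total rank $m(n+1)$, so the triple is nondegenerate by Lemma~\ref{lm.manifold}.
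\end{proof}

\section{Exactness of Cyclic Dilation}

We next move the eigenvalues of a dilation to the $M$-th roots of unity. Fix $M>2n$ and put $\alpha:=\pi/M$, so that neighbouring roots are an angle $2\alpha$ apart.

\begin{definition}
Write an angle as $\theta=2\alpha(l+u)$ with $l\in\ZZ$ and $u\in[0,1)$. For $t\in[0,1]$, the \textbf{splitting at time $t$} replaces $\delta_\theta$ by
\begin{equation}\label{eq.split}
(1-u)\,\delta_{\theta-2t\alpha u}+u\,\delta_{\theta+2t\alpha(1-u)} .
\end{equation}
An atomic measure is split by applying this rule to each atom.
\end{definition}

At time $0$ nothing changes. At time $t$ the two new atoms are exactly $2t\alpha$ apart, and at time $1$ they are neighbouring $M$-th roots of unity.

Let $\varphi_{k,t}(e^{i\theta})$ be the $k$-th moment of \eqref{eq.split}. It is jointly continuous in $t$ and $e^{i\theta}$: as $\theta$ approaches a root of unity from either side, one atom approaches that root and the weight of the other tends to zero. The moments of the split measure of a triple are
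\[
\Phi_t(U,V,W):=\bigl(W+V^*\varphi_{k,t}(U)V\bigr)_{k=0}^n\in\mathcal C .
\]
By continuity of the functional calculus, this is continuous in $(t,U,V,W)$. It depends only on the equivalence class of the triple. By Lemma~\ref{lm.equiv}, every solution of $\Phi_1(U,V,W)=C$ gives an embedding of order $M$.

The next matrix detects whether such a solution can be degenerate.

\begin{definition}
For $a\in\RR$, the \textbf{twisted Toeplitz matrix} of $C$ is the Hermitian matrix
\[
L_a(C):=\bigl[\cos\bigl((j+k-n)a\bigr)\,C_{k-j}\bigr]_{j,k=0}^n .
\]
\end{definition}

\begin{lemma}\label{lm.pairs}
Let $t\in[0,1]$ and $C=\Phi_t(U,V,W)$. If $L_{t\alpha}(C)\succ0$, then $(U,V,W)$ is nondegenerate.
\end{lemma}

\begin{proof}
Put $a=t\alpha$. For $f=(f_0,\dots,f_n)\in(\CC^m)^{n+1}$ and $\theta\in\RR$, let
\[
F(\theta)=\sum_{k=0}^n e^{i(k-n/2)\theta}f_k .
\]
For a Hermitian matrix $A$ we have
\[
F(\theta-a)^*AF(\theta+a)=\sum_{j,k}e^{i(j+k-n)a}\,e^{i(k-j)\theta}f_j^*Af_k ,
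\]
and complex conjugation of the left side replaces $a$ by $-a$. Hence, whenever $C_k=\sum_l e^{ik\theta_l}A_l$ with Hermitian $A_l$,
\begin{equation}\label{eq.form}
f^*L_a(C)f=\sum_l\operatorname{Re}\,F(\theta_l-a)^*A_lF(\theta_l+a).
\end{equation}

Suppose that the triple is degenerate. By Lemma~\ref{lm.manifold}, its measure is a sum of $r<m(n+1)$ atoms of rank one. After splitting it has the form
\[
\sum_{l=1}^r v_lv_l^*\bigl((1-u_l)\delta_{\gamma_l-a}+u_l\delta_{\gamma_l+a}\bigr),
\qquad v_l\in\CC^m,\quad\gamma_l\in\RR .
\]
The $r$ linear equations $v_l^*F(\gamma_l)=0$ have a solution $f\ne0$. For this $f$, every term of \eqref{eq.form} contains the factor $v_l^*F(\gamma_l)$ or its conjugate. Thus $f^*L_a(C)f=0$, a contradiction.
\end{proof}

We also need the homotopy invariance of the mod $2$ degree, in the following form.

\begin{lemma}\label{lm.degree}
Let $\mathcal X$ be a $d$-dimensional manifold without boundary, and let $H:[0,2]\times\mathcal X\to\RR^d$ be continuous with compact zero set. Suppose that $H(0,\cdot)$ has exactly one zero and is injective near it. Then $H(2,\cdot)$ has a zero.
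\end{lemma}

\begin{proof}
This is standard. A short proof is included in Appendix~\ref{pf.degree}.
\end{proof}

\begin{theorem}\label{thm.exact}
Let $M>2n$, and let $C$ be covariance data of dimensions $(n,m)$ with $L_{\pi/M}(C)\succeq0$. Then $C=\Phi_1(U,V,W)$ for some dilation triple. In particular, $C$ has a circulant embedding of order $M$ and rank at most $(2n+1)m$. If $C$ is real, it has a real embedding of order $M$.
\end{theorem}

\begin{proof}
Assume first that $L_\alpha(C)\succ0$. We switch on the splitting while keeping the target equal to $E$, and then move the target to $C$. Define
\[
\bigl(t(s),C^{(s)}\bigr):=
\begin{cases}
(s,\ E), & 0\le s\le1,\\
\bigl(1,\ (2-s)E+(s-1)C\bigr), & 1\le s\le2 .
\end{cases}
\]
The matrix $L_{t\alpha}(E)$ is diagonal with entries $\cos((2j-n)t\alpha)$. These are positive, because $n\alpha<\pi/2$. Since $L_\alpha$ is linear in the data, it follows that
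\begin{equation}\label{eq.path}
L_{t(s)\alpha}\bigl(C^{(s)}\bigr)\succ0\qquad\text{for }0\le s\le2 .
\end{equation}
Consider the continuous map
\[
H:[0,2]\times\mathcal X\to\mathcal C,\qquad H(s,x)=\Phi_{t(s)}(x)-C^{(s)} .
\]
By Lemma~\ref{lm.manifold}, $\dim\mathcal X=\dim\mathcal C$. We check the other hypotheses of Lemma~\ref{lm.degree}.

Let $Z$ be the set of all $(s,U,V,W)$ with $\Phi_{t(s)}(U,V,W)=C^{(s)}$, where degenerate triples are allowed. This set is closed. It is also bounded, because the equation for $k=0$ reads $W+V^*V=C^{(s)}_0$ and $W\succeq0$. By \eqref{eq.path} and Lemma~\ref{lm.pairs}, every triple occurring in $Z$ is nondegenerate. The zero set of $H$ is therefore the image of the compact set $Z$ under the quotient map, and so it is compact.

The map $\Phi_0$ sends a triple to its moments. By Lemma~\ref{lm.unique}, $H(0,\cdot)$ has exactly one zero. By the same lemma it is injective on the open set $\{x\in\mathcal X:T(\Phi_0(x))\succ0\}$, which contains that zero. Lemma~\ref{lm.degree} now gives a triple with $\Phi_1(U,V,W)=C$.

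If only $L_\alpha(C)\succeq0$, apply this result to $C+\delta E$ for $\delta\in(0,1)$. The resulting triples are bounded. Any limit point as $\delta\to0$ is a triple with $\Phi_1(U,V,W)=C$.

The split measure consists of $W\delta_0$ and at most $2N$ atoms of rank one, all at $M$-th roots of unity. The remaining claims follow from Lemma~\ref{lm.equiv}.
\end{proof}

\begin{remark}
The use of neighbouring pairs is suggested by Gale's evenness condition \cite{Gal63}. For $m=1$, the embeddable data with $C_0=1$ form a cyclic polytope, and each facet is spanned by $n$ pairs of neighbouring roots. For $m>1$ the embeddable data no longer form a polyhedral cone, and the degree argument takes the place of a list of facets. That argument proves existence only. Once $M$ is known, the weights in Lemma~\ref{lm.equiv}(2) are the solutions of a linear feasibility problem if $m=1$, and of a semidefinite one in general.
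\end{remark}

\section{From Cyclic Dilation to the Optimal Order}

It remains to express the hypothesis of Theorem~\ref{thm.exact} through the condition number, and to show that the resulting bound is optimal. Let
\[
J:=\operatorname{diag}\bigl(k-\tfrac n2\bigr)_{k=0}^n\otimes I_m .
\]

\begin{theorem}\label{thm.upper}
Let $C$ be covariance data of dimensions $(n,m)$ with $T=T(C)\succ0$. Each of the following conditions implies that $C$ has a circulant embedding of order $M$, which can be chosen real if $C$ is real:
\begin{enumerate}
\item $M>2n$ and $\kappa(C)\le\cot^2\dfrac{\pi n}{2M}$;
\item $M\ge\dfrac\pi2\,n\sqrt{\kappa(C)+1}$;
\item $M>4\beta$, where $\beta:=\norm{T^{1/2}JT^{-1/2}}$.
\end{enumerate}
Under (2) the embedding can be chosen positive definite.
\end{theorem}

\begin{proof}
All three conditions imply $M>2n$. For (2) this holds because $\pi/\sqrt2>2$. For (3) it holds because $\beta$ is at least the spectral radius $n/2$ of $J$. With $\alpha=\pi/M$, the addition formula for the cosine gives
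\[
L_\alpha(C)=\cos(\alpha J)\,T\cos(\alpha J)-\sin(\alpha J)\,T\sin(\alpha J).
\]
The matrix $\cos(\alpha J)$ is invertible. Hence $L_\alpha(C)\succeq0$ if and only if
\begin{equation}\label{eq.tan}
\norm{T^{1/2}\tan(\alpha J)\,T^{-1/2}}\le1 .
\end{equation}

The left side of \eqref{eq.tan} is at most $\sqrt{\kappa(C)}\tan(n\alpha/2)$, which is at most $1$ under (1). Under (3) we have $\alpha\beta<\pi/4$. The Taylor coefficients of the tangent are nonnegative, so the left side of \eqref{eq.tan} is then at most $\tan(\alpha\beta)<1$. In both cases Theorem~\ref{thm.exact} applies.

Under (2) we have $\sin\frac{\pi n}{2M}<(\kappa(C)+1)^{-1/2}$, so (1) holds with strict inequality. It therefore holds for $C-\delta E$ when $\delta>0$ is small. Adding $\delta I$ to an embedding of $C-\delta E$ gives a positive definite embedding of $C$.
\end{proof}

The existence of a positive definite embedding is the feasibility condition for the maximum entropy extension problem of \cite{CFPP11}. Condition (2) gives an explicit period from which that problem is feasible, for every block size.

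For a lower bound on $\Mw(n,\kappa)$, a single matrix must exclude all small orders at once.

\begin{theorem}\label{thm.lower}
\leavevmode
\begin{enumerate}
\item For all $n\ge2$ and $\kappa\ge1$ we have $\Mw(n,\kappa)>\frac1{34}\,n\sqrt{\kappa-1}$.
\item For every $\epsilon\in(0,1)$ there are $c,K_0>0$ such that
\[
\Mw(n,\kappa)>(1-\epsilon)\,\frac\pi2\,n\sqrt\kappa
\qquad\text{whenever } n\ge K_0\text{ and }K_0\le\kappa\le e^{cn}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Both examples consist of weak white noise and spectral lines that avoid the roots of unity. Two lines suffice for (1). For (2) we use almost $n$ lines, equally spaced up to small random shifts. The proofs are given in Appendices~\ref{pf.lower1} and~\ref{pf.lower2}.
\end{proof}

The two bounds together give our main result.

\begin{theorem}\label{thm.main}
For all $n\ge2$ and $\kappa\ge1$,
\[
\max\Bigl\{n,\ \tfrac1{34}\,n\sqrt{\kappa-1}\Bigr\}<\Mw(n,\kappa)\le\Bigl\lceil\tfrac\pi2\,n\sqrt{\kappa+1}\Bigr\rceil .
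\]
In particular $\Mw(n,\kappa)=\Theta(n\sqrt\kappa)$, with absolute constants. Moreover,
\[
\frac{\Mw(n,\kappa)}{n\sqrt\kappa}\longrightarrow\frac\pi2
\qquad\text{as }\kappa\to\infty\text{ and }\frac{\log\kappa}{n}\to0 .
\]
The same statements hold if the worst case is taken over real, or over complex, data of any given block size $m$.
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm.upper}(2), Theorem~\ref{thm.lower}, and the requirement $M\ge n+1$. For block size $m$, replace scalar data $C_k$ by $C_kI_m$. This preserves the condition number, and the upper left entries of the blocks of an embedding form a scalar embedding.
\end{proof}

The assumption $n\ge2$ is needed, since a real symmetric Toeplitz matrix of order $2$ is already circulant.

\section{Examples}

\subsection{The threshold is attained}
Let $M=qn$ with an integer $q\ge3$, and let $0<r<1$. Take the scalar data $C_0=1$, $C_n=re^{i\pi/q}$, and $C_k=0$ for $0<k<n$. The extreme eigenvalues of $T(C)$ are $1\pm r$, so $\kappa(C)=(1+r)/(1-r)$.

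If $C$ has an embedding of order $M$, then by Lemma~\ref{lm.equiv}(2) the number $C_n$ is a convex combination of $q$-th roots of unity. This forces $r\le\cos(\pi/q)$, that is,
\[
\kappa(C)\le\cot^2\frac{\pi}{2q}=\cot^2\frac{\pi n}{2M}.
\]
For these data, condition (1) of Theorem~\ref{thm.upper} is therefore necessary as well as sufficient. When $q$ is odd, the choice $C_n=-r$ gives real scalar data with the same property. For arbitrary $q$, a real example has $C_0=I_2$ and $C_n$ equal to $r$ times the rotation by $\pi/q$.

\subsection{Badly conditioned data with short embeddings}
Suppose that $C_k=\int e^{ik\theta}w(\theta)\,d\theta$ for a scalar spectral density $w$. Then $\beta$ is the best constant in the Bernstein inequality
\[
\int|F'|^2w\,d\theta\le\beta^2\int|F|^2w\,d\theta ,
\]
with $F$ as in the proof of Lemma~\ref{lm.pairs}. Assume that $w$ is doubling, meaning that doubling an arc about its centre increases its mass by at most a fixed factor. Mastroianni and Totik \cite{MT00} proved that then $\int|Q'|^2w\le A_wn^2\int|Q|^2w$ for all trigonometric polynomials $Q$ of degree at most $n$, with $A_w$ independent of $n$. Hence $\beta\le(\sqrt{A_w}+\frac12)n$.

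By Theorem~\ref{thm.upper}(3), such data have embeddings of order $O(n)$. This applies to $w(\theta)=|\sin(\theta/2)|^{\gamma}$ for every $\gamma>-1$, although the condition number is unbounded in $n$ when $\gamma\neq0$. Positive quadrature formulas of this size are familiar for doubling weights. The example shows that they follow from the same matrix inequality as the worst-case bound.

\section{Conclusion}

We have shown that the worst-case order of a circulant embedding is $\Theta(n\sqrt\kappa)$. This removes the factor $n^{1/4}$ from the bound of \cite{ND94}, supplies a matching lower bound, and covers all block sizes. The proof follows the passage from a unitary dilation to a cycle used in \cite{FLT24}, and makes it exact by solving for the dilation.

The leading constant $\pi/2$ is proved optimal in the range $\kappa\to\infty$, $\log\kappa=o(n)$. Outside that range we determine $\Mw(n,\kappa)$ up to an absolute factor. Covariances on grids of dimension two or more are not treated here.

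\section{Appendix: proofs of results}

\subsection{Proof of Lemma~\ref{lm.degree}}\label{pf.degree}
\begin{proof}
We use singular homology with coefficients in $\ZZ/2\ZZ$. Let $Y\subset\mathcal X$ be the projection of the zero set of $H$. It is compact, and the maps $H(s,\cdot)$ form a homotopy of maps of pairs
\[
(\mathcal X,\mathcal X\setminus Y)\to(\RR^d,\RR^d\setminus\{0\}).
\]
By \cite[Lemma 3.27]{Hat02}, the first pair has a homology class $o$ of dimension $d$ that restricts to the generator of the local homology at each point of $Y$.

Let $x_0$ be the zero of $H(0,\cdot)$. This map factors through $(\mathcal X,\mathcal X\setminus\{x_0\})$. By invariance of domain it is a homeomorphism near $x_0$, so by excision it sends $o$ to a nonzero class. By homotopy invariance, so does $H(2,\cdot)$. If $H(2,\cdot)$ had no zero, it would factor through the pair $(\RR^d\setminus\{0\},\RR^d\setminus\{0\})$, whose homology vanishes.
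\end{proof}

\subsection{Proof of Theorem~\ref{thm.lower}(1)}\label{pf.lower1}
In the two remaining proofs, for a polynomial $Q(z)=\sum_{k=0}^nf_kz^k$ we write
\[
\norm{Q}^2:=\sum_k|f_k|^2=\frac1{2\pi}\int_0^{2\pi}|Q(e^{i\theta})|^2d\theta,
\qquad \mathcal E(Q):=f^*T(C)f .
\]
Every measure $\nu$ with moments $C$ satisfies $\int|Q|^2d\nu=\mathcal E(Q)$.

\begin{proof}
Let $M_1=n\sqrt{\kappa-1}/34$. We may assume that $M_1\ge1$. Put
\[
\theta_*=\frac\pi2+\frac{\pi}{4M_1},\qquad a=e^{i\theta_*},\qquad\lambda=\frac1{\kappa-1},
\]
and take $C_k=\lambda\delta_{k0}+\cos(k\theta_*)/(n+1)$. Then
\[
\mathcal E(Q)=\lambda\norm Q^2+\frac{|Q(a)|^2+|Q(\bar a)|^2}{2(n+1)} .
\]
This lies between $\lambda\norm Q^2$ and $(\lambda+1)\norm Q^2$, so $\kappa(C)\le\kappa$.

Suppose that a measure $\nu$ on the $M$-th roots of unity has moments $C$, where $M\le M_1$. For each integer $l$, the difference $\pi/2-2\pi l/M$ is either zero or at least $\pi/(2M_1)$ in absolute value. So $a$ has angular distance at least $\pi/(4M_1)$, and Euclidean distance at least $1/(2M_1)$, from every $M$-th root of unity.

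Let $s=\lfloor n/2\rfloor$ and
\[
G(z)=(z-\bar a)\bigl(1-(z/a)^s\bigr)\sum_{l=0}^{s-1}(z/a)^l .
\]
This polynomial has degree $2s\le n$ and vanishes at $a$ and $\bar a$. The product of its last two factors has $2s$ coefficients of modulus one, so $\norm G^2\le8s$. Also $|G'(a)|=|a-\bar a|s^2\ge\sqrt2s^2$. With $G_1=G/(z-a)$ we obtain
\[
\frac{s^4}{n+1}\le\mathcal E(G_1)=\int|G_1|^2d\nu\le4M_1^2\int|G|^2d\nu=4M_1^2\lambda\norm G^2\le32M_1^2\lambda s .
\]
For $n\ge2$ we have $s\ge n/3$ and $s\ge(n+1)/4$. Hence $M_1^2\ge n^2(\kappa-1)/1152$. This is a contradiction, since $34^2=1156$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.lower}(2)}\label{pf.lower2}
\begin{proof}
Let $\eta\in(0,1/10)$ be a small number depending only on $\epsilon$. All constants in $O(\cdot)$ below are absolute. Put $M_1=(1-\epsilon)\frac\pi2n\sqrt\kappa$.

Every positive integer up to $M_1$ has a multiple in $(M_1/2,M_1]$. By the observation after Lemma~\ref{lm.equiv}, it suffices to exclude the orders $M$ in that interval. If $K_0$ is large enough, then $\kappa\ge1/\eta$, and all these orders satisfy
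\begin{equation}\label{eq.h}
h:=\frac{2\pi}M\le\frac\eta n .
\end{equation}
We define the data, choose their frequencies, derive an inequality from the existence of an embedding, and then construct a polynomial that violates it.

\medskip\noindent\emph{The data.}
Let $s=\lceil\eta n\rceil$ and $p=n+1-s$. Then $(1-\eta)n<p\le n$, so $n<2p$ and $s\le p$. For $j\in\ZZ/p\ZZ$ put
\[
\omega_j=e^{2\pi ij/p},\qquad z_j=\omega_je^{i\tau_j},
\]
where the shifts satisfy $|\tau_j|\le\eta/n$ and $\tau_{-j}=-\tau_j$. The points $z_j$ are at angular distance at least $6/n$ from each other.

For $b\in\CC^p$ let $|b|_*^2=\frac1p\sum_j|b_j|^2$. Write $Q(\boldsymbol\omega)$ and $Q(\mathbf z)$ for the vectors of values of a polynomial $Q$ at the points $\omega_j$ and $z_j$. If $\deg Q<p$, then $|Q(\boldsymbol\omega)|_*=\norm Q$. If $\deg Q\le n$, then each residue class modulo $p$ contains at most two exponents, so $|Q(\boldsymbol\omega)|_*\le\sqrt2\norm Q$.

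Let $D=z\,\frac{d}{dz}$. For $\deg Q\le n$ we have $\norm{DQ}\le n\norm Q$ and
\[
Q(z_j)=\sum_{r\ge0}\frac{(i\tau_j)^r}{r!}(D^rQ)(\omega_j).
\]
It follows that
\begin{equation}\label{eq.perturb}
|Q(\mathbf z)-Q(\boldsymbol\omega)|_*\le\sqrt2\,(e^\eta-1)\norm Q\le2\eta\norm Q .
\end{equation}
Define
\[
\lambda=\frac{(\sqrt2+2\eta)^2}{\kappa-1}=\frac{2+O(\eta)}{\kappa},
\qquad C_k=\lambda\delta_{k0}+\frac1p\sum_jz_j^k .
\]
These data are real, and $\mathcal E(Q)=\lambda\norm Q^2+|Q(\mathbf z)|_*^2$. By \eqref{eq.perturb}, the eigenvalues of $T(C)$ lie between $\lambda$ and $\lambda+(\sqrt2+2\eta)^2$. Hence $\kappa(C)\le\kappa$.

\medskip\noindent\emph{The choice of shifts.}
Choose $\tau_j$, for $0<j<p/2$, independently and uniformly in $[-\eta/n,\eta/n]$. The other shifts are determined by $\tau_{-j}=-\tau_j$. Call $j$ \emph{good for $M$} if $z_j$ has angular distance at least $(1-\eta)h/2$ from all $M$-th roots of unity. The good positions fill a fraction $\eta$ of every arc of length $h$. By \eqref{eq.h}, each $j$ with $0<j<p/2$ is therefore good with probability at least $\eta/2$.

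Let $\ell=\lceil\eta^{-3}\rceil$, and call a set of $2\ell+1$ consecutive indices a \emph{window}. For large $n$, the range $0<j<p/2$ contains at least $n/(3(2\ell+1))$ disjoint windows. For fixed $M$, the probability that none of them consists entirely of good indices is at most $e^{-cn}$, where
\[
c:=\frac{(\eta/2)^{2\ell+1}}{3(2\ell+1)} .
\]
There are at most $2n\sqrt\kappa\le2ne^{cn/2}$ orders to consider, and $2ne^{-cn/2}<1$ for large $n$. We may therefore fix the shifts so that every $M\in(M_1/2,M_1]$ has a window of good indices.

\medskip\noindent\emph{A necessary condition.}
Suppose that, for one such $M$, a measure $\nu$ on the $M$-th roots of unity has moments $C$. Let $d_j\le h/2$ be the Euclidean distance from $z_j$ to the set of these roots.

Fix a root $\zeta$, and discard one point $z_j$ nearest to it. The remaining points have angular distance at least $3/n$ from $\zeta$. On either side of $\zeta$, the $l$-th of them has angular distance at least $3l/n$, and hence Euclidean distance at least $l/n$. The discarded point contributes at most $1$ to the following sum, so
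\[
\sum_{j:\,d_j>0}\frac{d_j^2}{|\zeta-z_j|^2}\le1+2\Bigl(\frac{nh}2\Bigr)^2\sum_{l\ge1}\frac1{l^2}\le1+\eta^2 .
\]

Let $G$ be any polynomial of degree at most $n$ that vanishes at all $z_j$, and put $G_j=G/(z-z_j)$. The last estimate shows that $\sum_jd_j^2|G_j|^2\le(1+\eta^2)|G|^2$ on the support of $\nu$. We have $\mathcal E(G)=\lambda\norm G^2$ and
\[
\mathcal E(G_j)\ge\frac1p|G_j(z_j)|^2=\frac1p|(DG)(z_j)|^2 .
\]
Integration against $\nu$ gives
\begin{equation}\label{eq.necessary}
\frac1p\sum_jd_j^2\,|(DG)(z_j)|^2\le(1+\eta^2)\,\lambda\norm G^2 .
\end{equation}

\medskip\noindent\emph{The test polynomial.}
Let $\mathcal I$ be a window of good indices for $M$, with centre $j_0$, and put
\[
g(z)=\frac1{\sqrt s}\sum_{l=0}^{s-1}(z/\omega_{j_0})^l .
\]
Since $\deg g<p$, we have $|g(\boldsymbol\omega)|_*=\norm g=1$. If $j$ is at cyclic distance $r\ge1$ from $j_0$, then
\[
|g(\omega_j)|^2\le\frac1{s\sin^2(\pi r/p)}\le\frac{p^2}{4sr^2}.
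\]
Consequently
\begin{equation}\label{eq.tail}
\frac1p\sum_{j\notin\mathcal I}|g(\omega_j)|^2\le\frac{p}{2s\ell}\le\eta^2 .
\end{equation}

The polynomial $B(z)=(z^p-1)g(z)$ has degree $n$ and norm $\sqrt2$. It satisfies $B(\boldsymbol\omega)=0$ and $(DB)(\boldsymbol\omega)=p\,g(\boldsymbol\omega)$. Let $R$ be the polynomial of degree less than $p$ with $R(\mathbf z)=B(\mathbf z)$. Applying \eqref{eq.perturb} to $R$ and to $B$, we get
\[
(1-2\eta)\norm R\le|R(\mathbf z)|_*=|B(\mathbf z)|_*\le2\sqrt2\,\eta ,
\]
so $\norm R\le4\eta$. Then $G:=B-R$ vanishes at all $z_j$, and $\norm G\le\sqrt2+4\eta$. Applying \eqref{eq.perturb} to $DB$ and to $DR$ gives
\begin{equation}\label{eq.derivative}
|(DG)(\mathbf z)-p\,g(\boldsymbol\omega)|_*\le2\sqrt2\,\eta n+(1+2\eta)\,4\eta n\le8\eta n .
\end{equation}

For $j\in\mathcal I$ we have $d_j\ge2\sin\bigl((1-\eta)h/4\bigr)\ge(1-O(\eta))\,h/2$. By \eqref{eq.tail} and \eqref{eq.derivative}, the square root of the left side of \eqref{eq.necessary} is therefore at least
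\[
(1-O(\eta))\,\frac h2\,\bigl((1-\eta)p-8\eta n\bigr)\ge(1-O(\eta))\,\frac{\pi n}M .
\]
The square root of the right side is at most $(2+O(\eta))/\sqrt\kappa$. Hence
\[
M\ge(1-O(\eta))\,\frac\pi2\,n\sqrt\kappa .
\]
If $\eta$ is small enough in terms of $\epsilon$, this contradicts $M\le M_1$.
\end{proof}

\end{document}
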